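\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ca}{\mathsf a}
\newcommand{\cb}{\mathsf b}
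\newcommand{\cc}{\mathsf c}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Regular Synthesis for Analytic Stochastic Reachability Games\\
via Unique Continuation of Switching Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the optimal feedbacks of reachability games with real-analytic
coefficients and uncontrolled, uniformly elliptic noise. Suppose the action
sets are finite, or the two players have separate affine inputs constrained
to polytopes. For every closed target, off a set of parabolic codimension at
least one, the value is analytic in the state and the optimal actions are
locally constant in the state. The numbers of states and inputs are arbitrary,
and no genericity, convexity, or bracket condition is imposed. For
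box-constrained inputs along commuting fields with unbounded orbits, and a
bounded target with interior, both feedbacks are unique and bang--bang off a
closed set of this size. The proofs rest on a strong unique continuation
theorem for \(Gu\), where \(|Lu|\le C|Gu|\), \(L\) is an analytic parabolic
operator, and \(G\) is any system of analytic first-order spatial operators.
The same theorem gives partial analyticity for stationary Isaacs equations
with finite action sets. It also gives a convergence order greater than one
for Howard's algorithm in analytic periodic discounted problems with controls
in an interval or a Euclidean ball. The synthesis theorems fail for
\(C^\infty\) coefficients.
\end{abstract}

\section{Introduction}
Solving a reachability game means finding both the probability that can be
guaranteed and the actions that guarantee it. The probability solves a
Hamilton--Jacobi--Isaacs (HJI) equation \cite{FS,BL}. The actions are read off
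from the signs of switching functions, which are directional derivatives of
the solution. This rule gives no information where a switching function
vanishes, and it is unstable where one is small. Our aim is to determine how
large these sets can be.

Gim, Yang, and Kim \cite{GYK} certify probabilistic reachable sets from
residual bounds and generate candidates by policy iteration. Their benchmarks
use sign feedbacks, and they point out that the switching surfaces call for
estimates beyond their analysis. The same surfaces limit what is known about
the speed of policy iteration. Convergence is quadratic for sufficiently
smooth Hamiltonians \cite{GGKTZ}. For nonsmooth ones, semismooth Newton
arguments give superlinear convergence without an order \cite{IRZ,HSSW}. In
bang--bang control of PDEs, a power bound on the sublevel sets of the
switching function is commonly taken as a hypothesis \cite{DH}.

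In deterministic control, a decomposition of the state space into cells with
regular feedback is called a regular synthesis. It exists for special
classes, such as normal linear time-optimal problems \cite{Brunovsky}, but
singular arcs and chattering \cite{Kupka} obstruct a general theory. For
diffusions, switching sets have been determined under symmetry \cite{Benes},
and scalar problems have been treated under convexity assumptions
\cite{Miao}. The classical bang--bang principle does not carry over in general
\cite{CGLR}. We know of no earlier structure theorem for nonlinear stochastic
games with arbitrarily many states and inputs.

We prove such a theorem for analytic coefficients, uncontrolled uniformly
elliptic noise, and polyhedral Hamiltonians
(Theorem~\ref{thm:synthesis}). Its source is a unique continuation principle
(Theorem~\ref{thm:uc}). The classical parabolic theory
\cite{Poon,EF,AV,KT} concerns solutions that vanish to infinite order. Here
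only some derivatives \(Gu\) vanish, and they need not satisfy a closed
equation. Commuting \(G\) with \(L\) produces operators of ever higher order,
whereas \(u\) is in general not three times differentiable. We show that
finitely many commutators form a parabolic system with first-order coupling,
by applying Noetherianity to a graded ring that records the orders. We then
prove a Carleman estimate for that system in a Gaussian Sobolev space of
negative order.

Several ingredients are known. Self-similar variables and convexified
Gaussian weights come from \cite{Poon,EF,KT}. Pointwise polynomial expansions
and their use for nodal sets follow \cite{Han,HanLin}. The Rees ring is a
standard tool for filtered rings of differential operators. Duprez and Lissy
\cite{DL} use commutators to recover a full gradient from some of its
components, for a linear equation under a rank condition. Our argument needs
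no rank condition and does not recover the gradient.

Under orbit conditions on the input fields we also prove uniqueness of
bang--bang feedbacks (Theorem~\ref{thm:bang}) and a sublevel bound for the
switching vector (Theorem~\ref{thm:margin}). Section~\ref{sec:pi} treats
stationary equations and policy iteration. Section~\ref{sec:examples} treats
benchmarks from \cite{GYK} and a smooth counterexample.

\section{Reachability game and unique continuation}
The value is a classical solution before the terminal time, so its switching
functions can be studied through local differential inequalities.

\subsection{Controlled diffusion and value}
We use the game of \cite{GYK}. The state follows
\[
 dX_s=f(s,X_s,a_s,b_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x\in\R^d .
\]
For a nonempty closed target \(\cG\), put
\[
 v(t,x)=\sup_{\gamma}\inf_{a}\Prob\bigl(X_T^{t,x;a,\gamma[a]}\in\cG\bigr).
\]
Here \(a\) ranges over progressively measurable \(A\)-valued controls, and
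\(\gamma\) over nonanticipative strategies with values in \(B\)-valued
controls. Write \(\cQ=(0,T)\times\R^d\) and \(\nabla=\nabla_x\). Analytic
always means real analytic, jointly in \((t,x)\) for coefficients.

\begin{assumption}\label{ass:game}
The sets \(A,B\) are nonempty compact metric spaces. The maps \(f,\sigma\)
are continuous and uniformly Lipschitz in \(x\), and \(f\) is locally
Lipschitz on \(\cQ\) uniformly in the actions. The matrix
\(\Sigma=\sigma\sigma^\top\) is uniformly elliptic and is analytic on \(\cQ\).
The Isaacs condition holds:
\[
 H(t,x,p):=\max_b\min_a f(t,x,a,b)\cdot p=\min_a\max_b f(t,x,a,b)\cdot p .
\]
\end{assumption}
This assumption applies to every reachability game below.

\begin{lemma}\label{lem:value}
The value belongs to \(C^{1,2}(\cQ)\) and satisfies
\begin{equation}\label{eq:hji}
 \partial_tv+\tfrac12\Tr(\Sigma D^2v)+H(t,x,\nabla v)=0 .
\end{equation}
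If \(\cG\) has nonempty interior, then \(v>0\) on \(\cQ\). If \(\cG\) is
bounded, then \(v(t,x)\to0\) as \(|x|\to\infty\). For \((t,x)\in\cQ\) and
every admissible pair of controls,
\begin{equation}\label{eq:verification}
 \Prob(X_T\in\cG)-v(t,x)
 =\E\int_t^T\bigl[f(s,X_s,a_s,b_s)\cdot\nabla v-H(s,X_s,\nabla v)\bigr]ds .
\end{equation}
\end{lemma}
The proof uses standard arguments and is in Appendix~\ref{app:value}.

\subsection{Flat points and thin sets}
For \(z=(t,x)\), let \(\rho(z,z')=\max\{|x-x'|,|t-t'|^{1/2}\}\), and let
\(Q_r(z)\) be the open \(\rho\)-ball. The time slices of a set \(E\) are
\(E_t=\{x:(t,x)\in E\}\). A function is \emph{flat} at \(z\) if it is
\(O(\rho(\cdot,z)^k)\) for every \(k\).

\begin{definition}\label{def:thin}
A subset of \(\R^{1+d}\) is thin if it is a countable union of sets of the
following two types:
\begin{enumerate}
\item[(a)] after a spatial rotation, a graph \(x_d=h(t,x_1,\dots,x_{d-1})\)
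over some set, with \(h\) Lipschitz for \(\rho\);
\item[(b)] a set any two of whose points satisfy \(|t-t'|\le|x-x'|^2\).
\end{enumerate}
\end{definition}
A thin set has \(\rho\)-Hausdorff dimension at most \(d+1\), while
\(\R^{1+d}\) has dimension \(d+2\). In particular it is Lebesgue null. Almost
every slice is covered by countably many Lipschitz hypersurfaces and an
\(\mathcal H^{d-1}\)-null set. Indeed, a bounded set of type (b) is covered by
\(O(r^{-d})\) balls \(Q_r\), so the \((d-1)\)-dimensional Hausdorff content of
its slices has time integral \(O(r)\).

An \emph{analytic parabolic operator} is an operator
\[
 L=\partial_t+\Tr(\ca D^2)+\cb\cdot\nabla+\cc
\]
with analytic coefficients and \(\ca\) symmetric positive definite. Throughout,
\(G=(G_1,\dots,G_N)\) denotes a family of differential operators in \(x\), of
order at most one, with analytic coefficients.

\begin{theorem}\label{thm:uc}
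Let \(L\) and \(G\) be as above on an open set \(U\subset\R^{1+d}\). Suppose
\(u\in C^{1,2}(U)\) satisfies
\begin{equation}\label{eq:ineq}
 |Lu|\le C_0|Gu|
\end{equation}
with \(C_0\) locally bounded. Let \(\cF\) be the set where \(Gu\) is flat.
\begin{enumerate}
\item[(i)] The set \(\cF\) is closed in \(U\). For every \(t\), the slice
\(\cF_t\) is a union of connected components of \(U_t\), and \(u(t,\cdot)\) is
analytic on \(\cF_t\).
\item[(ii)] The set \(\{Gu=0\}\setminus\cF\) is thin.
\item[(iii)] For every compact \(K\subset U\setminus\cF\) there are
\(C,\alpha>0\) such that
\[
 \bigl|\{z\in K:|Gu(z)|\le\eta\}\bigr|\le C\eta^\alpha,\qquad\eta>0 .
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app:expansion} proves (ii), (iii), and the closedness of
\(\cF\). Appendix~\ref{app:uc} proves the rest of (i).

\subsection{Several switching functions}
In a game, the operator \(L\) changes whenever one of the inputs switches. The
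next statement allows this by using only the switching functions that vanish
at the point under consideration.

\begin{corollary}\label{cor:strat}
Let \(u\in C^{1,2}(U)\), \(\varphi_i=G_iu\), and
\(I(z)=\{i:\varphi_i(z)=0\}\). Suppose that near each \(z_0\in U\) there is an
analytic parabolic operator \(L\) with
\begin{equation}\label{eq:local}
 |Lu|\le C\sum_{i\in I(z_0)}|\varphi_i| .
\end{equation}
Let \(Z\) be the set of points at which some \(\varphi_i\) vanishes without
being flat. Then \(Z\) is thin, and every \(Z_t\) is closed in \(U_t\). On
each component of \(U_t\setminus Z_t\), the function \(u(t,\cdot)\) is
analytic and every \(\sign\varphi_i(t,\cdot)\in\{-1,0,1\}\) is constant.
\end{corollary}

\begin{proof}
Fix \(z_0=(t_0,x_0)\), put \(I=I(z_0)\), and apply Theorem~\ref{thm:uc} near
\(z_0\) to \((G_i)_{i\in I}\). If \(I\) is empty, take \(G=0\). By (ii), the
set \(\{z\in Z:I(z)=I\}\) is thin near \(z_0\). There are finitely many index
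sets, and countably many such neighborhoods suffice for each. Hence \(Z\) is
thin.

Suppose \(z_0\notin Z\). By (i), the \(\varphi_i\) with \(i\in I\) are flat at
\((t_0,x)\) for all \(x\) near \(x_0\), and \(u(t_0,\cdot)\) is analytic
there. The other \(\varphi_i\) keep their nonzero signs by continuity. These
points therefore lie outside \(Z\), and all signs are locally constant on the
slice.
\end{proof}

\section{Regular synthesis}
Unique continuation confines every change of optimal action within a time
slice to a thin set. Conditions on the input fields then exclude regions of
ties.

\subsection{Polyhedral games}
\begin{assumption}\label{ass:poly}
There are analytic vector fields \(f_1,\dots,f_N\) on \(\cQ\) such that
\(H(t,x,p)\in\{f_j(t,x)\cdot p:1\le j\le N\}\) for all \((t,x,p)\).
\end{assumption}
This holds if \(A,B\) are finite and every \(f(\cdot,\cdot,a,b)\) is analytic.
It also holds if \(f=f_0+F_1a+F_2b\) with analytic \(f_0,F_1,F_2\) and
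polytopes \(A,B\). In that case the \(f_j\) correspond to pairs of vertices.

\begin{theorem}\label{thm:synthesis}
Under Assumptions~\ref{ass:game} and~\ref{ass:poly}, for every closed target
there is a thin set \(Z\subset\cQ\) with closed time slices and the following
property. For every \(t\in(0,T)\), on each component of
\(\R^d\setminus Z_t\), the value \(v(t,\cdot)\) is analytic and the ordering
of the numbers \(f_j\cdot\nabla v\), including ties, is constant.
\end{theorem}

\begin{proof}
Use the switching functions \(\varphi_{jk}=(f_j-f_k)\cdot\nabla v\). Given
\(z_0\), choose \(k\) with \(H(\cdot,\nabla v)=f_k\cdot\nabla v\) at \(z_0\).
By continuity, at each nearby point \(H(\cdot,\nabla v)=f_j\cdot\nabla v\) for
some \(j\) with \(\varphi_{jk}(z_0)=0\). Thus \eqref{eq:hji} gives
\eqref{eq:local} for
\(L=\partial_t+\frac12\Tr(\Sigma D^2)+f_k\cdot\nabla\).
Apply Corollary~\ref{cor:strat}.
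\end{proof}

In both examples following Assumption~\ref{ass:poly}, the ordering determines
the saddle points of \((a,b)\mapsto f\cdot\nabla v\). The set of optimal
action pairs is therefore constant on each component. The boundary of a
probabilistic reachable set lies in a level set of \(v(t,\cdot)\) \cite{GYK},
and these level sets are analytic sets off \(Z_t\).

\subsection{Bang--bang feedbacks}
For the rest of this section, let
\begin{equation}\label{eq:affine}
 f(t,x,a,b)=f_0(t,x)+\sum_{i=1}^Nw_i(a,b)\,g_i(t,x),
\end{equation}
with \(f_0,g_i\) analytic on \(\cQ\) and \(w_i\) continuous. Put
\[
 \varphi_i=g_i\cdot\nabla v,\qquad \Phi=(\varphi_1,\dots,\varphi_N),\qquad
 L_0=\partial_t+\tfrac12\Tr(\Sigma D^2)+f_0\cdot\nabla .
\]
In a \emph{box game}, each \(w_i\) is chosen independently in \([-1,1]\) by
one player. Set \(\eps_i=1\) if that player is the disturbance and
\(\eps_i=-1\) otherwise. Then \(L_0v+\sum_i\eps_i|\varphi_i|=0\).

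\begin{theorem}\label{thm:bang}
Consider a box game whose target is bounded and has nonempty interior.
Suppose that, for each \(t\), the fields \(g_i(t,\cdot)\) commute, and each of
them has unbounded integral curves through a dense set of points. Then the
closed set \(Z=\bigcup_i\{\varphi_i=0\}\subset\cQ\) is thin. On its complement
the Hamiltonian has the unique saddle point
\begin{equation}\label{eq:sign}
 w_i^*=\eps_i\sign\varphi_i ,
\end{equation}
which is locally constant in \((t,x)\).
\end{theorem}

\begin{proof}
Let \(z_0=(t_0,x_0)\) and \(I=I(z_0)\). Let \(U\) be the open set on which
each \(\varphi_j\), \(j\notin I\), has the same sign as at \(z_0\). On \(U\),
\begin{equation}\label{eq:mode}
 |Lv|\le\sum_{i\in I}|\varphi_i|,\qquad
 L=L_0+\sum_{j\notin I}\eps_j\sign(\varphi_j(z_0))\,g_j\cdot\nabla .
\end{equation}
By Corollary~\ref{cor:strat}, it suffices to exclude the case where
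\(I\ne\emptyset\) and all \(\varphi_i\), \(i\in I\), are flat at \(z_0\).

In that case, Theorem~\ref{thm:uc}(i) shows that these functions vanish on the
component \(\Omega\) of \(U_{t_0}\) containing \(x_0\). Fix \(i\in I\). Since
\(v(t_0,\cdot)\in C^2\) and the fields commute,
\[
 g_i\cdot\nabla\varphi_j=g_j\cdot\nabla\varphi_i=0
 \quad\text{on }\Omega,\qquad j\notin I .
\]
Along an integral curve of \(g_i(t_0,\cdot)\) starting in \(\Omega\), each
\(\varphi_j\) therefore keeps its nonzero value up to the first exit time. An
exit point would belong to \(U_{t_0}\cap\overline\Omega=\Omega\), so the curve
never leaves \(\Omega\). Hence \(v(t_0,\cdot)\) is constant along it. An
unbounded such curve contradicts the positivity and decay in
Lemma~\ref{lem:value}.
\end{proof}

The field hypotheses hold for any constant input matrix with nonzero columns,
whatever the analytic drift \(f_0\).

Uniqueness also holds along trajectories. The integrand in
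\eqref{eq:verification} is
\(-\sum_i\eps_i(|\varphi_i|-\eps_iw_i\varphi_i)\). By Krylov's estimate
\cite[Ch.~2]{Krylov}, a controlled trajectory almost surely spends zero time
in the null set \(Z\). Thus, if one player's inputs obey \eqref{eq:sign}, the
hitting probability equals \(v(t,x)\) only if the opponent's inputs obey
\eqref{eq:sign} \(ds\otimes d\Prob\)-almost everywhere.

\subsection{Sublevel bound}
The switching vector as a whole can be controlled without commutativity and
for arbitrary compact action sets. An orbit of a family of fields is the set
reached from one point by concatenating their forward and backward flows.

\begin{theorem}\label{thm:margin}
Assume \eqref{eq:affine}, and let the target be bounded with nonempty
interior. Suppose that for every \(t\) the family \(\{g_i(t,\cdot)\}\) has at
least one unbounded orbit. Then \(\{\Phi=0\}\) is thin, and for every compact
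\(K\subset\cQ\) there are \(C,\alpha>0\) with
\[
 \bigl|\{z\in K:|\Phi(z)|\le\eta\}\bigr|\le C\eta^\alpha,\qquad\eta>0 .
\]
\end{theorem}

\begin{proof}
We have \(|L_0v|\le C|\Phi|\) on \(\cQ\). If \(\Phi\) were flat at
\((t,x)\), Theorem~\ref{thm:uc}(i) would give \(\Phi(t,\cdot)\equiv0\). Then
\(v(t,\cdot)\) would be constant on an unbounded orbit, contrary to
Lemma~\ref{lem:value}. Thus \(\cF=\emptyset\), and parts (ii) and (iii) apply.
\end{proof}

\section{Stationary equations and policy iteration}\label{sec:pi}
The structure theorems turn gradient accuracy into feedback accuracy. Their
stationary versions also give an order of convergence for Howard's algorithm.

\subsection{Feedback error bounds}
A greedy feedback for a candidate \(u\) is a Borel selection of saddle points
of \(f\cdot\nabla u\).

\begin{corollary}
\leavevmode
\begin{enumerate}
\item[(i)] In Theorem~\ref{thm:bang}, suppose \(\nabla u_n\to\nabla v\)
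locally uniformly. On each compact subset of \(\cQ\setminus Z\), the greedy
feedbacks of \(u_n\) equal \eqref{eq:sign} for all large \(n\).
\item[(ii)] In Theorem~\ref{thm:margin}, suppose \(w(a,b)=a+b\) and \(A,B\)
are Euclidean balls centered at zero. For each compact \(K\subset\cQ\) there
are \(C,\gamma>0\) such that the greedy feedbacks of any candidate \(u\) are
within \(C\|\nabla u-\nabla v\|_{L^\infty(K)}^\gamma\) of those of \(v\) in
\(L^1(K)\).
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), all \(|\varphi_i|\) are bounded below on the compact set. For (ii),
let \(\delta\) be the gradient error. The optimal feedbacks are constant
multiples of \(\Phi/|\Phi|\). On \(\{|\Phi|>\sqrt\delta\}\) the feedback error
is \(O(\sqrt\delta)\), and the rest of \(K\) has measure
\(O(\delta^{\alpha/2})\).
\end{proof}

\subsection{Stationary Isaacs equations}
One extra variable accounts for running costs. If
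\(\hat u(t,x,y)=u(x)+y\), then
\begin{equation}\label{eq:lift}
\begin{aligned}
 f\cdot\nabla u+cu+\ell
 &=\bigl(f\cdot\nabla_x+c+(\ell-cy)\partial_y\bigr)\hat u,\\
 \Tr(\ca D^2u)&=\bigl(\partial_t+\Tr(\ca D_x^2)+\partial_y^2\bigr)\hat u .
\end{aligned}
\end{equation}

\begin{corollary}
Let \(\Omega\subset\R^d\) be open, and let \(u\in C^2(\Omega)\) solve
\[
 \Tr(\ca D^2u)+\max_{b\in B}\min_{a\in A}
 \{f_{ab}\cdot\nabla u+c_{ab}u+\ell_{ab}\}=0 ,
\]
with \(A,B\) finite, analytic coefficients, and \(\ca\) positive definite.
There is a relatively closed set, covered by countably many Lipschitz
hypersurfaces, off which \(u\) is analytic and the ordering of the expressions
in braces is locally constant.
\end{corollary}

\begin{proof}
Apply the proof of Theorem~\ref{thm:synthesis} to \(\hat u\), using
\eqref{eq:lift} and the differences of the expressions in braces. These
switching functions do not depend on \((t,y)\). In Appendix~\ref{app:thin},
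only graphs of type (a) therefore occur, in a direction belonging to
\(\R^d\).
\end{proof}

\subsection{Convergence order}
On the torus \(\T^d\), consider the discounted Bellman equation
\begin{equation}\label{eq:bellman}
 \mathcal Eu-\ell=|\Phi[u]|,\qquad
 \mathcal E=\lambda-\Tr(\ca D^2)-\cb\cdot\nabla,\qquad
 \Phi[u]=(g_i\cdot\nabla u+k_i)_{i\le N}.
\end{equation}
The control \(w\) lies in the closed unit ball of \(\R^N\); the case \(N=1\)
is the bang--bang problem. Howard's algorithm starts from any Borel policy
\(w_0\). It solves \(\mathcal Eu_n-\ell=w_n\cdot\Phi[u_n]\) in \(W^{2,p}\),
with \(p=2d\), and takes for \(w_{n+1}\) any Borel maximizer of
\(w\cdot\Phi[u_n]\).

\begin{theorem}\label{thm:howard}
Let \(\lambda>0\), let all coefficients in \eqref{eq:bellman} be analytic on
\(\T^d\), and let \(\ca\) be positive definite. There are \(C,\gamma>0\),
depending only on the coefficients, such that the iterates converge in
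\(C^1\) to the solution \(u\) and
\[
 \|u_{n+1}-u\|_{C^1}\le C\|u_n-u\|_{C^1}^{1+\gamma}.
\]
In particular, accuracy \(\eps\) is reached after \(O(\log\log(1/\eps))\)
iterations.
\end{theorem}

\begin{proof}
Put \(\mathcal E_w=\mathcal E-\sum_iw_ig_i\cdot\nabla\). Uniformly over
policies, this operator is invertible and
\begin{equation}\label{eq:w2p}
 \|e\|_{C^{1,1/2}}\le C\|e\|_{W^{2,p}}\le C'\|\mathcal E_we\|_{L^p}.
\end{equation}
Indeed, the \(W^{2,p}\) estimate \cite[Ch.~9]{GT} gives this bound with an
additional term \(\|e\|_{L^p}\). Weak-\(*\) compactness of the policies and
the maximum principle remove that term. The method of continuity then gives
invertibility.

Since
\(\mathcal E_{w_{n+1}}(u_{n+1}-u_n)=(w_{n+1}-w_n)\cdot\Phi[u_n]\ge0\), the
iterates increase. By \eqref{eq:w2p} they converge in \(C^1\) and weakly in
\(W^{2,p}\). The limit \(u\) solves \eqref{eq:bellman}. It is \(C^2\) by
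Schauder estimates and is the only solution by the maximum principle. With
\(\Phi=\Phi[u]\),
\[
 \mathcal E_{w_{n+1}}(u-u_{n+1})=r_n:=|\Phi|-w_{n+1}\cdot\Phi .
\]
If \(\Phi\equiv0\), then \(u_{n+1}=u\). Otherwise, apply
Theorem~\ref{thm:uc} to the lift \eqref{eq:lift}. Part (i) excludes flat
points, and part (iii) gives \(|\{|\Phi|\le\eta\}|\le C\eta^\alpha\) on
\(\T^d\).

Let \(\delta=\|\Phi-\Phi[u_n]\|_\infty\). Maximality gives
\(0\le r_n\le2\delta\). We also have \(r_n\le2\delta^2/|\Phi|\) where
\(\Phi\ne0\). This is immediate if \(\Phi[u_n]=0\), since then
\(|\Phi|\le\delta\). Otherwise it follows from
\[
 r_n=\tfrac12|\Phi|\,\bigl|w_{n+1}-\Phi/|\Phi|\bigr|^2,\qquad
 \bigl|w_{n+1}-\Phi/|\Phi|\bigr|\le2\delta/|\Phi| .
\]
Splitting at \(|\Phi|=\sqrt\delta\) yields
\(\|r_n\|_{L^p}\le C(\delta^{1+\alpha/(2p)}+\delta^{3/2})\). Since \(\delta\)
is bounded uniformly in \(n\) and \(w_0\), estimate \eqref{eq:w2p} completes
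the proof.
\end{proof}

\section{Examples}\label{sec:examples}
The scalar game of \cite{GYK} satisfies Theorems~\ref{thm:bang}
and~\ref{thm:margin} directly. The two nonlinear benchmarks need an
additional computation, because some input fields leave their targets
invariant.

\subsection{Air3D and the 10D quadrotor}
Air3D, lifted to \(\R^3\), is a box game with constant \(\Sigma\). Its target
is a disk in \((x_1,x_2)\). Up to positive factors in the input fields,
\[
\begin{gathered}
 L_0=\partial_t+\tfrac12\Tr(\Sigma D^2)-v_e\partial_1
 +v_p(\cos x_3\,\partial_1+\sin x_3\,\partial_2),\\
 G_p=\partial_3,\qquad G_e=x_2\partial_1-x_1\partial_2-\partial_3 .
\end{gathered}
\]
In \cite{GYK}, \(v_e=v_p=0.5\) and
\((\Sigma_{12},\Sigma_{13},\Sigma_{23})=10^{-4}\kappa^2(16,15,2)\) with
\(\kappa>0\).

The quadrotor is also a box game with constant \(\Sigma\). Its drift has two
horizontal blocks and one vertical block,
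\[
\begin{gathered}
 \dot p=\mathsf v+b,\quad \dot{\mathsf v}=g_{\rm grav}\tan\theta,\quad
 \dot\theta=-d_1\theta+\omega,\quad \dot\omega=-d_0\theta+n_0a,\\
 \dot p_z=\mathsf v_z+b_z,\qquad \dot{\mathsf v}_z=k_Ta_z-g_{\rm grav}.
\end{gathered}
\]
Its target is a box in the three positions. The tangent is replaced by a
Lipschitz extension for \(|\theta|\ge\theta_0\), where \(0<\theta_0<\pi/2\).

\begin{proposition}
The conclusion of Theorem~\ref{thm:bang} holds for Air3D whenever
\(v_ev_p\Sigma_{12}\Sigma_{13}\Sigma_{23}\ne0\). It holds for the quadrotor in
the region where both angles satisfy \(|\theta|<\theta_0\).
\end{proposition}

\begin{proof}
As before, suppose \(I(z_0)\ne\emptyset\) and the corresponding switching
functions are flat at \(z_0\). By Lemma~\ref{lem:formal}, \(v\) has a real
formal expansion \(\hat v\) there. It is annihilated by the operator \(L\) in
\eqref{eq:mode} and by the input fields indexed by \(I(z_0)\). Commutators of
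annihilating operators also annihilate \(\hat v\).

For Air3D, put \(\mathsf D=\partial_1+i\partial_2\). We have \([G_p,G_e]=0\)
and \([G_e,\mathsf D]=-i\mathsf D\). For either field \(G\), the operator
\(L\) is a finite sum of eigenvectors of \([G,\cdot\,]\) with distinct
eigenvalues. If \(G\hat v=0\), each of these summands annihilates \(\hat v\).
For \(G_p\), one summand is \(\frac12v_pe^{-ix_3}\mathsf D\), so
\(\mathsf D\hat v=0\). For \(G_e\), the summands with eigenvalues \(-2i\) and
\(-i\) are
\[
 \tfrac18(\Sigma_{11}-\Sigma_{22}-2i\Sigma_{12})\mathsf D^2,\qquad
 \tfrac12\bigl((\Sigma_{13}-i\Sigma_{23})\partial_3-v_e\bigr)\mathsf D .
\]
Thus \(Y=\mathsf D\hat v\) satisfies \(\mathsf DY=0\) and
\(\partial_3Y=\mu Y\), where \(\mu=v_e/(\Sigma_{13}-i\Sigma_{23})\) is neither
real nor purely imaginary. The series \(\overline{\mathsf D}Y\) is real and
satisfies the same equation in \(x_3\), so it vanishes. Hence \(Y\) is
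independent of \(x_1,x_2\), and \(-iY=G_eY=-\mu Y\). Again \(Y=0\).

In both cases \(\nabla\hat v=0\), so \(\nabla v\) is flat at \(z_0\).
Theorem~\ref{thm:uc} with \(G=\nabla\) makes \(v(t_0,\cdot)\) constant. But
\(v>0\), and \(v\to0\) as \(|(x_1,x_2)|\to\infty\) by the argument of
Appendix~\ref{app:value} applied to \((1+x_1^2+x_2^2)^{-1}\). This is a
contradiction.

For the quadrotor, in the stated region,
\[
 [\partial_\omega,L]=\partial_\theta,\quad
 [\partial_\theta,L]=g_{\rm grav}\sec^2\theta\,\partial_{\mathsf v}
   -d_1\partial_\theta-d_0\partial_\omega,\quad
 [\partial_{\mathsf v},L]=\partial_p,\quad
 [\partial_{\mathsf v_z},L]=\partial_{p_z}.
\]
So some position derivative annihilates \(\hat v\), and the corresponding
disturbance index belongs to \(I(z_0)\). The integral curves of this field
keep the angles fixed. Along them \(v\to0\), because the dynamics are
invariant under position translations and the target is bounded in position.
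The last paragraph of the proof of Theorem~\ref{thm:bang} applies, with \(U\)
restricted to the stated region.
\end{proof}

\subsection{A smooth counterexample}
\begin{proposition}
Let \(d=2\), \(\sigma=\mathrm{Id}\), and \(f=f_0+be_1\) with \(|b|\le1\), and
let \(\cG\) be the closed unit disk. There is \(f_0\in C_c^\infty(\cQ;\R^2)\)
such that \(\sign\partial_1v\) fails to be locally constant in \(x\) on a set
of positive measure in \(\{\partial_1v=0\}\). Hence
Theorems~\ref{thm:synthesis}, \ref{thm:bang}, and~\ref{thm:margin} fail for
smooth drifts.
\end{proposition}

\begin{proof}
Let \(v_0\) be the value for \(f_0=0\). By Theorem~\ref{thm:bang} and
Lemma~\ref{lem:value}, there is a point \((t^*,x^*)\) near which
\(\partial_1v_0\) and \(\partial_2v_0\) are nonzero. There \(v_0\) is smooth.
Choose \(k\in C_c^\infty(\R)\) such that \(1+k'\ge0\) vanishes exactly on a
Cantor set of positive measure. Let \(0\le\eta(t,x_2)\le1\) be a cutoff with
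small support that equals one near \((t^*,x_2^*)\). Set
\[
 \tilde v(t,x)=v_0\Bigl(t,\ x_1+\epsilon\,\eta(t,x_2)\,
 k\bigl((x_1-x_1^*)/\epsilon\bigr),\ x_2\Bigr).
\]
Near the modified region, \(\partial_1\tilde v\) is \(1+\eta k'\ge0\) times a
nonvanishing smooth function, so \(|\partial_1\tilde v|\) is smooth. Also
\(\partial_2\tilde v\ne0\) there for small \(\epsilon\). Define
\[
 f_0=-\frac{\partial_t\tilde v+\frac12\Delta\tilde v+|\partial_1\tilde v|}
 {\partial_2\tilde v}\,e_2
\]
near that region and \(f_0=0\) elsewhere. Then \(\tilde v\) is a bounded
classical solution of the new HJI equation. It agrees with the new value for
\(t\) near \(T\), and hence everywhere by the maximum principle. The required
set consists of the points with \(\eta=1\) and \(x_1\) in the rescaled Cantor
set.
\end{proof}

\section{Conclusion}
For analytic polyhedral games with uncontrolled nondegenerate noise, the value
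is analytic and the optimal actions are locally constant in the state off a
thin set. In this generality the theorem concerns fixed time slices and
permits ties on entire components. Theorem~\ref{thm:bang} removes both
qualifications under its hypotheses. The sublevel bound concerns the full
switching vector. We have not proved it for individual components, as would be
needed to extend Theorem~\ref{thm:howard} to boxes. Controlled and degenerate
diffusions are not covered.

\appendix
\section{Regularity of the reachability value}\label{app:value}
Continuous payoffs decreasing to the indicator transfer interior regularity to
\(v\).

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let \(v_n\) be the value for \(\psi_n=(1-n\dist(\cdot,\cG))_+\). It is a
bounded viscosity solution of \eqref{eq:hji}, continuous up to \(T\)
\cite{FS,BL}. Fix \((t,x)\), and let \(X^0\) be the driftless diffusion. Stop
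at the exit from \(B_R\) and remove the drift by Girsanov's theorem. Uniformly
in the controls, for every Borel set \(E\),
\[
 \Prob(X_T\in E)\le CR^{-2}+C_R\,\Prob(X_T^0\in E)^{1/2}.
\]
The sets \(\{0<\dist(\cdot,\cG)<1/n\}\) decrease to the empty set, so
\(v_n\to v\) pointwise. Interior \(W^{2,1}_p\) regularity for viscosity
solutions \cite{CKS} and Schauder estimates \cite{Lieberman} give locally
uniform H\"older bounds on \(\partial_tv_n\), \(\nabla v_n\), and \(D^2v_n\).
Thus \(v_n\to v\) locally in \(C^{1,2}\), and \eqref{eq:hji} holds.

If \(\cG\) has interior, take a nonzero Lipschitz payoff
\(0\le\psi\le\1_\cG\). Its value is nonnegative and solves a linear parabolic
equation with locally bounded drift. By the strong maximum principle it is
positive on \(\cQ\), and so is \(v\). Next, It\^o's formula and Gronwall's
inequality give \(\E(1+|X_T|^2)^{-1}\le C(1+|x|^2)^{-1}\) uniformly in the
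controls. This proves the decay.

Finally, \(|f\cdot p-H|\le C(1+|x|)|p|\). It\^o's formula for \(v_n^2\), with
localization and uniform ellipticity, gives
\(\sup_n\E\int_t^T|\nabla v_n|^2ds<\infty\). It\^o's formula for \(v_n\) then
gives \eqref{eq:verification} for the payoff \(\psi_n\). The integrands are
uniformly integrable, so we may let \(n\to\infty\).
\end{proof}

\section{Expansions and zeros of finite order}\label{app:expansion}
Inequality \eqref{eq:ineq} makes \(Gu\) one order closer to a polynomial than
its own size. This appendix uses only smoothness of the coefficients.

\subsection{Polynomial approximation}
Degrees and orders of derivatives are parabolic, with \(t\) counted twice. Let
\(\cP_n\) be the polynomials of degree at most \(n\), scalar or vector valued
as needed. Put \(\omega(z,r)=\sup_{Q_r(z)}|Gu|\).

\begin{lemma}\label{lem:approx}
Let \(K\) be compact, with its closed \(R_0\)-neighborhood contained in \(U\),
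where \(R_0\le1\). Let \(E\) be a spatial operator of order at most one with
smooth coefficients, and let \(n\ge0\). There is \(C\) such that, for
\(z\in K\) and \(r\le R_0/4\),
\begin{equation}\label{eq:approx}
 \inf_{q\in\cP_n}\sup_{Q_r(z)}|Eu-q|
 \le Cr^{n+1}\Bigl(1+\int_r^{R_0}\frac{\omega(z,R)}{R^{n+1}}\,dR\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put \(r_j=2^{-j-1}R_0\) and \(\omega_j=\omega(z,r_j)\). Let \(h_j\) solve
\(Lh_j=0\) in \(Q_{r_j}(z)\), with \(h_j=u\) on the lateral and terminal
boundary. The maximum principle gives \(|u-h_j|\le Cr_j^2\omega_j\). The
interior gradient estimate then gives \(|E(u-h_j)|\le Cr_j\omega_j\) on
\(Q_{r_{j+1}}(z)\).

For \(i\ge1\), the function \(h_i-h_{i-1}\) solves the homogeneous equation in
\(Q_{r_i}(z)\) and is bounded by \(Cr_i^2\omega_{i-1}\). Hence the derivatives
of order \(l\) of \(E(h_i-h_{i-1})\) are at most
\(C_lr_i^{1-l}\omega_{i-1}\) on \(Q_{r_{i+1}}(z)\). For \(i\le j\), this
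function differs from its Taylor polynomial of degree \(n\) by at most
\(Cr_j^{n+1}r_i^{-n}\omega_{i-1}\) on \(Q_{r_{j+1}}(z)\). The corresponding
error for \(Eh_0\) is at most \(Cr_j^{n+1}\). Choose \(j\) with
\(r_{j+2}<r\le r_{j+1}\) and sum these bounds.
\end{proof}

We also use Campanato's observation. If the left side of \eqref{eq:approx} is
at most \(Cr^{n+1/2}\) for all small \(r\), then a single \(q\in\cP_n\)
satisfies \(|Eu-q|\le C'\rho(\cdot,z)^{n+1/2}\). This follows by summing the
differences of the coefficients at successive dyadic radii.

\begin{lemma}\label{lem:order}
For \(m\ge0\), let
\(S_m=\{z\in U:Gu=O(\rho(\cdot,z)^{m-1/2})\}\). Each \(S_m\) is closed in
\(U\). For \(z\in S_m\) there is a homogeneous polynomial \(q_z\) of degree
\(m\) such that, for \(z'\) near \(z\),
\begin{equation}\label{eq:leading}
 |Gu(z')-q_z(z'-z)|\le C\rho(z',z)^{m+1/2}.
\end{equation}
The estimate is uniform for \(z\) in compact subsets of \(S_m\).
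\end{lemma}

\begin{proof}
We show inductively that \(\omega(z,R)\le CR^{m-1/2}\) uniformly for
\(z\in S_m\cap K\). This holds for \(m=0\), and it implies that \(S_m\) is
closed. Given the bound for \(m\), Lemma~\ref{lem:approx} with \(n=m\) and
Campanato's observation give \eqref{eq:leading} for some \(q_z\in\cP_m\). Its
terms of degree less than \(m\) vanish because \(z\in S_m\). Moreover,
\(z\in S_{m+1}\) exactly when \(q_z=0\). In that case \eqref{eq:leading} is
the bound for \(m+1\).
\end{proof}

In particular, \(S_1=\{Gu=0\}\), and \(\cF=\bigcap_mS_m\) is closed.

\begin{lemma}\label{lem:formal}
At each point of \(\cF\), the function \(u\) has an asymptotic expansion to
all orders in a formal power series \(\hat u\). For \(E\) as in
Lemma~\ref{lem:approx}, \(Eu\) has the expansion \(E\hat u\). Moreover,
\(L\hat u=0\) and \(G\hat u=0\).
\end{lemma}

\begin{proof}
The integral in \eqref{eq:approx} is bounded for every \(n\), so \(u\) and
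\(Eu\) have full expansions. The function \(Lu\) has the zero expansion by
\eqref{eq:ineq}. Let \(p\) be the truncation of \(\hat u\) at degree \(n\).
Pair \(E(u-p)\) and \(L(u-p)\) with a test function rescaled to \(Q_r\) with
fixed \(L^1\) norm. Integration by parts shows that both pairings are
\(O(r^{n-1})\). The test function and \(n\) are arbitrary, so the expansions
of \(Eu\) and \(Lu\) are \(E\hat u\) and \(L\hat u\). Taking \(E=G_i\) gives
\(G\hat u=0\).
\end{proof}

\subsection{Proof of thinness}\label{app:thin}
We show that \(S_m\setminus S_{m+1}\) is thin for \(m\ge1\), which proves
Theorem~\ref{thm:uc}(ii). Let \(z,z'\in S_m\) be close, and put
\(r=\rho(z,z')\). By \eqref{eq:leading}, the polynomial
\(q_z(\cdot-z)-q_{z'}(\cdot-z')\) is \(O(r^{m+1/2})\) on \(Q_r(z')\). For each
derivative \(\partial\) of order \(l\le m\), it follows that
\begin{equation}\label{eq:whitney}
 |(\partial q_z)(z'-z)-(\partial q_{z'})(0)|\le Cr^{m+1/2-l}.
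\end{equation}
The case \(l=m\) shows that \(z\mapsto q_z\) is continuous on \(S_m\). For
\(l<m\), the second term on the left is zero.

Suppose \(q_{z_0}\) depends on \(x\). Some derivative of order \(m-1\) of one
of its components is a nonzero linear form \(\nu_{z_0}\cdot x\). For
\(z,z'\in S_m\) near \(z_0\), estimate \eqref{eq:whitney} gives
\(|\nu_z\cdot(x'-x)|\le Cr^{3/2}\). By continuity,
\(|\nu_{z_0}\cdot(x'-x)|\le|\nu_{z_0}|r/2\) in a smaller neighborhood. There
\(S_m\) is a graph of type (a) in the direction \(\nu_{z_0}\).

At the remaining points, \(q_z=c_zt^{m/2}\) with \(c_z\ne0\). Taking
\(\partial=\partial_t^{m/2-1}\) gives \(|t-t'|\le Cr^{5/2}\le r^2/2\) for
nearby points of this kind. Locally they form a set of type (b). A countable
covering completes the proof. \qed

\subsection{Proof of the sublevel bound}
It suffices to prove Theorem~\ref{thm:uc}(iii) near a point
\(z_0\in S_m\setminus S_{m+1}\). Put \(\mu=m+\frac12\). There is \(c_0>0\)
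such that
\[
 \sup_{Q_{\theta r}(z)}|q|\ge c_0\theta^m\sup_{Q_r(z)}|q|,
 \qquad q\in\cP_m,\quad 0<\theta<1 .
\]
Fix \(\theta\) with \(\theta^\mu\le1/8\) and \(c_0\theta^m\ge4\theta^\mu\).
For small \(r_0\) and \(z\in Q_{r_0/2}(z_0)\), expansion \eqref{eq:leading} at
\(z_0\) gives
\begin{equation}\label{eq:start}
 \omega(z,r_0)\ge cr_0^m,\qquad
 \omega(z,R)\le CR^m\quad(r_0\le R\le R_0),
\end{equation}
with constants independent of \(r_0\).

Put \(r_k=\theta^kr_0\). We claim that
\(\omega(z,r_{k+1})\ge\theta^\mu\omega(z,r_k)\) for all \(k\ge0\). Assume this
for the indices below \(k\), and write \(r=r_k\) and \(\omega=\omega(z,r)\).
Together with \eqref{eq:start}, the induction hypothesis gives
\[
 1\le Cr^{-\mu}\omega,\qquad
 \omega(z,R)\le C(R/r)^\mu\omega\quad(r\le R\le R_0),
\]
with \(C\) independent of \(k\) and \(r_0\). Lemma~\ref{lem:approx} with
\(n=m\) now provides \(q\in\cP_m\) with
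\[
 \sup_{Q_r(z)}|Gu-q|\le Cr^{1/2}\omega\le\theta^\mu\omega ,
\]
provided \(r_0\) was chosen small enough. Therefore
\(\omega(z,\theta r)\ge(c_0\theta^m/2-\theta^\mu)\omega\ge\theta^\mu\omega\),
which proves the claim.

By equivalence of norms on \(\cP_m\), the same polynomial satisfies
\(|q|\ge\omega/4\) on a ball of radius comparable to \(r\) inside \(Q_r(z)\).
There \(|Gu|\ge\omega/8\ge cr^\mu\). After decreasing the constants, every
\(Q_r(z)\) with \(r\le r_0\) and \(z\in Q_{r_0/2}(z_0)\) contains a ball of
radius \(cr\) on which \(|Gu|\ge cr^\mu\).

Fix a large integer \(n\), and use nested grids of boxes with spatial side
\(n^{-j}\) and temporal side \(n^{-2j}\). For \(j\ge j_0\), every box of
generation \(j\) near \(z_0\) has a child on which \(|Gu|\ge cn^{-j\mu}\).
Removing these children successively shows that, near \(z_0\),
\[
 \bigl|\{|Gu|<cn^{-j\mu}\}\bigr|\le C(1-n^{-d-2})^{j-j_0}.
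\]
This is the required power bound. \qed

\section{Proof of unique continuation}\label{app:uc}
Let \(Gu\) be flat at the origin. We prove that, for some
\(c,\delta_1,t_0>0\),
\begin{equation}\label{eq:expsmall}
 |Gu(t,x)|\le Ce^{-c/t},\qquad 0<t<t_0,\quad|x|<\delta_1 ,
\end{equation}
and deduce Theorem~\ref{thm:uc}(i) from this estimate.

For each \(t\), take geodesic normal coordinates at \(x=0\) for the metric
\(\ca(t,\cdot)^{-1}\), using the frame \(\ca(t,0)^{1/2}\). This change of
variables is analytic in \((t,x)\) and is locally bi-Lipschitz for \(\rho\).
It preserves all hypotheses and conclusions. By the Gauss lemma, and after
redefining \(\cb\), we may assume
\begin{equation}\label{eq:normal}
 L=\partial_t+\operatorname{div}(\ca\nabla)+\cb\cdot\nabla+\cc,\qquad
 \ca(t,x)x=x,\quad \ca(t,0)=\mathrm{Id},\quad\nabla\ca(t,0)=0 .
\end{equation}

\subsection{A finite system of commutators}
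Let \(\mathcal O\) be the ring of analytic germs in \((t,x)\) at the origin.
Let \(\mathcal D_j\) be the differential operators in \(x\) of order at most
\(j\) with coefficients in \(\mathcal O\). Define
\[
 P_{i,0}=G_i,\qquad P_{i,k+1}=[L,P_{i,k}] .
\]
Since \([L,\mathcal D_j]\subset\mathcal D_{j+1}\), we have
\(P_{i,k}\in\mathcal D_{k+1}\). For an index \(\iota=(i,k,\beta)\), put
\[
 R_\iota=\partial_x^\beta P_{i,k},\qquad l_\iota=k+|\beta| .
\]
We call \(l_\iota\) the level. The order of \(R_\iota\) is at most
\(l_\iota+1\).

\begin{lemma}\label{lem:closure}
Each \([L,R_\iota]\) is an \(\mathcal O\)-linear combination of the
\(R_\kappa\) with \(l_\kappa\le l_\iota+1\). Moreover, there is an even
\(M\ge2\) such that each \(R_\iota\) of level \(M\) is an
\(\mathcal O\)-linear combination of the operators \(R_\kappa\) and
\(\partial_jR_\kappa\) with \(l_\kappa<M\).
\end{lemma}

\begin{proof}
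The first statement follows from
\([L,R_\iota]=[L,\partial^\beta]P_{i,k}+\partial^\beta P_{i,k+1}\).

For the second, consider the Rees ring
\(\mathfrak R=\bigoplus_{j\ge0}\xi^j\mathcal D_j\), where \(\xi\) is a central
variable. It is a free left \(\mathcal O\)-module on the monomials
\(\xi^j(\xi\partial)^\beta\). Filter it by \(|\beta|\). The associated graded
ring is a commutative polynomial ring in \(d+1\) variables over the Noetherian
ring \(\mathcal O\). A nonnegatively filtered ring with Noetherian associated
graded ring is Noetherian \cite[Thm.~1.6.9]{MR}. Hence the left ideal
generated by all \(\xi^{k+1}P_{i,k}\) is generated by those with \(k<M\), for
some even \(M\ge2\).

Express \(\xi^{M+1}P_{i,M}\) through these generators and take the component
of degree \(M+1\) in \(\xi\). This gives
\[
 P_{i,M}=\sum_{j\le N}\sum_{k<M}B_{ijk}P_{j,k},\qquad
 B_{ijk}\in\mathcal D_{M-k}.
\]
The right side is a combination of operators \(\partial^\beta P_{j,k}\) with
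\(k<M\) and \(k+|\beta|\le M\). Each of these has level less than \(M\), or is
a first derivative of an operator of level \(M-1\). The latter description
also covers all remaining operators of level \(M\).
\end{proof}

Choose \(\delta>0\) so that the finitely many identities of
Lemma~\ref{lem:closure} up to level \(M\) hold for \(|x|\le4\delta\) and small
\(t\). Cut off all coefficients between \(|x|=3\delta\) and \(|x|=4\delta\),
with \(\ca\) interpolated to the identity. This preserves \eqref{eq:normal},
and \(\|\ca-\mathrm{Id}\|_\infty=O(\delta^2)\). Let
\(\chi\in C_c^\infty(B_{2\delta})\) equal one on \(B_\delta\), and put
\(\tilde u=\chi u\). Then
\begin{equation}\label{eq:cut}
 |L\tilde u|\le C|G\tilde u|+C\1_{\{\delta\le|x|\le2\delta\}} .
\end{equation}

\subsection{Gaussian Sobolev spaces}
For \(t>0\), use the variables \(s=-\log t\) and \(y=x/\sqrt t\). From now on
\(\partial_j\) means \(\partial_{y_j}\), and a prime means \(\partial_s\). In
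\(H^0=L^2(e^{-|y|^2/4}dy)\), the adjoint of \(\partial_j\) is
\(\partial_j^*=-\partial_j+y_j/2\). Put
\[
 \cA_0=\sum_j\partial_j^*\partial_j,\qquad J=1+\cA_0,\qquad
 \|F\|_k=\|J^{k/2}F\|_0\quad(k\in\mathbb Z),
\]
and let \(H^k\) be the corresponding spaces.

The Hermite polynomials of degree \(n\) are eigenfunctions of \(\cA_0\) with
eigenvalue \(n/2\). Expansion in this basis shows that \(\partial_j\),
\(\partial_j^*\), and hence \(y_j\), map \(H^{k+1}\) to \(H^k\). It also gives
\begin{equation}\label{eq:norms}
 \|F\|_{k+1}\asymp\|F\|_k+\sum_j\|\partial_jF\|_k,\qquad k\in\mathbb Z .
\end{equation}
If \(m(t,x)\) and its spatial derivatives are bounded, multiplication by
\(m(t,\sqrt t\,y)\) is bounded on \(H^k\) uniformly for \(t\le1\). This
follows from \eqref{eq:norms} for \(k\ge0\) and by duality for \(k<0\).

Let \(\cA(s)=\sum_{i,j}\partial_i^*\,\ca^{ij}(t,\sqrt t\,y)\,\partial_j\),
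which is symmetric on \(H^0\). Since \(\ca y=y\),
\begin{equation}\label{eq:selfsimilar}
 tL=-\partial_s-\cA+\sqrt t\,\cb\cdot\nabla_y+t\cc .
\end{equation}

\begin{lemma}\label{lem:gauss}
If \(\delta\) and then \(t\) are sufficiently small, every \(V\in H^2\)
satisfies
\begin{align}
 \|V\|_2&\le C(\|\cA V\|_0+\|V\|_0),\label{eq:g1}\\
 |\langle\cA'V,V\rangle|&\le Ct\|V\|_2^2,\label{eq:g2}\\
 \|[\cA,J^{-M/2}]J^{M/2}V\|_0&\le C\sqrt t\,\|V\|_1 .\label{eq:g3}
\end{align}
\end{lemma}

\begin{proof}
We have
\(\|(\cA-\cA_0)V\|_0\le(C_d\|\ca-\mathrm{Id}\|_\infty+C\sqrt t)\|V\|_2\),
where \(C_d\) depends only on \(d\). Absorption gives \eqref{eq:g1}.

By \eqref{eq:normal},
\(|\ca'|=|t\partial_t\ca+\frac12x\cdot\nabla_x\ca|\le Ct(1+|y|^2)\). Since
\(y_i\partial_j\) maps \(H^2\) to \(H^0\), this gives \eqref{eq:g2}.

The identities \([J,\partial_j]=-\frac12\partial_j\) and
\([J,\partial_i^*]=\frac12\partial_i^*\) yield
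\([J,\cA]=\sum_{i,j}\partial_i^*[J,\ca^{ij}]\partial_j\), where
\[
 [J,\ca^{ij}]=\sqrt t\,\bigl(-2\nabla_x\ca^{ij}\cdot\nabla_y
 +\tfrac12y\cdot\nabla_x\ca^{ij}-\sqrt t\,\Delta_x\ca^{ij}\bigr).
\]
Thus \([J,\cA]\) maps \(H^{k+3}\) to \(H^k\) with norm \(O(\sqrt t)\), for
each \(k\). With \(n=M/2\),
\[
 [\cA,J^{-n}]J^n=\sum_{i=0}^{n-1}J^{i-n}[J,\cA]J^{n-1-i},
\]
and each term maps \(H^1\) to \(H^0\) with norm \(O(\sqrt t)\).
\end{proof}

\subsection{The closed differential inequality}
Form the finite vector of distributions
\[
 w=\bigl(t^{l_\iota/2}R_\iota\tilde u\bigr)_{l_\iota<M},
 \qquad\text{and put}\qquad
 Y=J^{-M/2}w,\qquad \cB=\cA+\diag(l_\iota/2).
\]
As a function of \(s\), \(\tilde u\) is continuous in \(H^2\) and continuously
differentiable in \(H^0\). Each \(R_\iota\) has order at most \(M\), so \(Y\)
has the same regularity.

\begin{lemma}\label{lem:system}
For some \(c_0>0\) and all small \(t\),
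\begin{equation}\label{eq:system}
 \|Y'+\cB Y\|_0\le C\sqrt t\,\|Y\|_1+Ce^{-c_0/t}.
\end{equation}
Moreover, \(\|Y\|_0=O(t^k)\) for every \(k\).
\end{lemma}

\begin{proof}
Write \(l=l_\iota\). By \eqref{eq:selfsimilar},
\[
 \bigl(\partial_s+\cA+\tfrac l2\bigr)w_\iota
 =(\sqrt t\,\cb\cdot\nabla_y+t\cc)w_\iota
 -\sqrt t\;t^{(l+1)/2}[L,R_\iota]\tilde u
 -\sqrt t\;t^{(l+1)/2}R_\iota L\tilde u .
\]
By Lemma~\ref{lem:closure}, \(t^{(l+1)/2}[L,R_\iota]\tilde u\) is a
combination of the \(w_\kappa\) and \(\partial_jw_\kappa\). Its coefficients
are smooth functions of \((t,x)\) times nonnegative powers of \(\sqrt t\). The
first two terms on the right therefore have \(H^{-M}\) norm at most
\(C\sqrt t\,\|w\|_{1-M}\).

The operator \(t^{(l+1)/2}R_\iota\) is uniformly bounded from \(H^0\) to
\(H^{-M}\). By \eqref{eq:cut} and the Gaussian tail bound, the last term has
\(H^{-M}\) norm at most \(C\sqrt t\,\|G\tilde u\|_0+Ce^{-c_0/t}\). The
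components of \(w\) with \(k=0\) are exactly \(\partial_y^\beta G_i\tilde u\),
\(|\beta|\le M-1\). Iterating \eqref{eq:norms} thus recovers the lost
derivatives:
\[
 \|G\tilde u\|_0\le C\sum_{|\beta|\le M-1}\|\partial_y^\beta G\tilde u\|_{1-M}
 \le C\|w\|_{1-M}=C\|Y\|_1 .
\]
Apply \(J^{-M/2}\) and use \eqref{eq:g3} to obtain \eqref{eq:system}.

Lemma~\ref{lem:formal} gives \(L\hat u=G\hat u=0\), and hence
\(R_\iota\hat u=0\) for every \(\iota\). Let \(p\) be the truncation of
\(\hat u\) at degree \(n\ge M\). Then \(\chi(u-p)=O(\rho^{n+1})\) and
\(R_\iota(\chi p)=O(\rho^{n+1-M})\), where \(\rho\le\sqrt t\,(1+|y|)\) is the
distance to the origin. It follows that
\(\|R_\iota\tilde u\|_{-M}=O(t^{(n+1-M)/2})\). Since \(n\) is arbitrary, the
second assertion holds.
\end{proof}

\subsection{Carleman estimate}
Let \(\Lambda\) be a constant to be fixed, and let \(\tau\) be large. Put
\[
 \theta=\Lambda\tau t,\qquad \psi(\theta)=\theta-\log\theta,\qquad
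 h(s)=\tau\psi(\theta).
\]
For \(\theta\le1\), we have \(0\le h'=\tau(1-\theta)\le\tau\) and
\(h''=\Lambda\tau^2t\). Let \(V\) have the regularity of \(Y\) and compact
support in \(s\) within \(\{\theta\le1\}\). Expanding the square and
integrating the cross term by parts gives
\begin{equation}\label{eq:carleman}
 \int\|V'+(\cB-h')V\|_0^2\,ds
 \ge\int\Bigl(\|(\cB-h')V\|_0^2+\Lambda\tau^2t\|V\|_0^2
 -\langle\cA'V,V\rangle\Bigr)ds .
\end{equation}
By \eqref{eq:g1},
\begin{equation}\label{eq:absorb}
 t\|V\|_2^2\le Ct\|(\cB-h')V\|_0^2+C\tau^2t\|V\|_0^2 .
\end{equation}

Take \(V=e^h\zeta Y\), with a cutoff \(0\le\zeta\le1\) in \(s\). By
\eqref{eq:system},
\[
 \|V'+(\cB-h')V\|_0^2\le Ct\|V\|_2^2
 +Ce^{2h}\bigl(\zeta^2e^{-2c_0/t}+|\zeta'|^2\|Y\|_0^2\bigr).
\]
The constants here and in \eqref{eq:g2} and \eqref{eq:absorb} are independent
of \(\Lambda\) and \(\tau\). Fix \(\Lambda\ge2/c_0\) sufficiently large. Since
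\(t\le1/(\Lambda\tau)\), the terms \(Ct\|V\|_2^2\) and
\(\langle\cA'V,V\rangle\) can be absorbed in \eqref{eq:carleman}. We obtain
\begin{equation}\label{eq:after}
 \int\tau^2t\,e^{2h}\zeta^2\|Y\|_0^2\,ds
 \le C\int e^{2h}\bigl(\zeta^2e^{-2c_0/t}+|\zeta'|^2\|Y\|_0^2\bigr)ds .
\end{equation}

For fixed \(\tau\), the weight \(e^h\) grows like \(t^{-\tau}\), while
\(\|Y\|_0\) decays faster than every power of \(t\). We may therefore remove
the cutoff at \(s=\infty\). Take \(\zeta=1\) for \(\theta\le\frac12\) and
\(\zeta=0\) for \(\theta\ge1\), with \(|\zeta'|\le C\). On \((0,1]\), the
function \(\psi\) decreases and \(\psi(\theta)\le1/\theta\). Hence
\(e^he^{-c_0/t}\le e^{-\tau/\theta}\), and the right side of \eqref{eq:after}
is at most \(Ce^{2\tau\psi(1/2)}\).

Restrict the left side to \(\frac18\le\theta\le\frac14\), and note that
\(\psi(\frac14)-\psi(\frac12)=\log2-\frac14>0\). For small \(t_1\), the choice
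\(\tau=1/(8\Lambda t_1)\) gives, with some \(c_1>0\),
\begin{equation}\label{eq:weaksmall}
 \int_{t_1}^{2t_1}\|G\tilde u\|_{-M}^2\,dt\le Ce^{-2c_1/t_1}.
\end{equation}

To obtain a pointwise bound, let \(|x_1|<\delta_1<\delta/2\) and
\(\epsilon=e^{-c/t_1}\). Let \(\eta_\epsilon\) be a spatial mollifier of
radius \(\epsilon\) centered at \(x_1\). For \(t\in[t_1,2t_1]\), the integral
\(\int Gu\,\eta_\epsilon\,dx\) is the \(H^0\) pairing of \(G\tilde u\) with
\(t^{d/2}\eta_\epsilon(\sqrt t\,y)e^{|y|^2/4}\). For small \(t_1\), this test
function has \(H^M\) norm at most \(C\epsilon^{-M-d}e^{\delta_1^2/t_1}\).
Since \(u\in C^{1,2}\), the function \(Gu\) is locally Lipschitz for \(\rho\).
Averaging over \(t\in[t_1,t_1+\epsilon^2]\) and using \eqref{eq:weaksmall}
gives
\[
 |Gu(t_1,x_1)|\le C\epsilon+C\epsilon^{-M-d-1}e^{(\delta_1^2-c_1)/t_1}.
\]
Choosing \(\delta_1\) and \(c\) small proves \eqref{eq:expsmall}.

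Suppose a point \((0,x_1)\) with \(|x_1|<\delta_1\) belonged to
\(S_m\setminus S_{m+1}\). By \eqref{eq:leading} and \eqref{eq:expsmall}, its
leading polynomial would vanish for \(t>0\), and hence identically. This is
impossible, so all these points are flat. The slices \(\cF_t\) are thus open.
They are closed in \(U_t\) by Lemma~\ref{lem:order}, so they are unions of
components.

\subsection{Analyticity on a flat slice}
It remains to show that \(u(0,\cdot)\) is analytic near zero. We use a
short-time estimate of the type developed in \cite{EMZ}, and include its
proof. If \(F\) is bounded and \(LF=0\) on \((0,\tau)\times B_{\delta_1}\),
with \(\tau\le t_0\le1\), then
\begin{equation}\label{eq:analytic}
 |\partial_x^\beta F(0,x)|\le\bigl(C(k+1/\tau)\bigr)^k\sup|F|,
 \qquad k=|\beta|+d+2,\quad|x|<\delta_1/2 .
\end{equation}
The equation evolves toward decreasing \(t\), so interior estimates hold up to
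\(t=0\). Let \(r=c'/(k+1/\tau)\) with \(c'\) small. For \(0\le j\le k\), put
\[
 D_j=(0,\tau-jr^2)\times B_{\delta_1-jr},\qquad
 N_j=\max_{|\nu|\le j}r^{|\nu|}\|\partial_x^\nu F\|_{L^2(D_j)} .
\]
For \(|\nu|=j-1\), Leibniz's rule and the Cauchy bounds for the coefficients
give
\[
 r^{j+1}\|[L,\partial_x^\nu]F\|_{L^2(D_j)}
 \le C\sum_{i\ge1}(Ckr)^iN_j\le CN_j .
\]
The interior \(W^{2,1}_2\) estimate at scale \(r\), applied to
\(\partial_x^\nu F\), yields \(N_{j+1}\le CN_j\). It also gives
\(N_1\le CN_0\). Hence \(N_k\le C^k\sqrt\tau\sup|F|\). The domain \(D_k\)
contains \((0,\tau/2)\times B_{\delta_1/2}\). The equation and the same
Leibniz bound control one time derivative. The trace inequality in \(t\) and
Sobolev embedding in \(x\) now give \eqref{eq:analytic}.

Put \(\tau_j=2^{-j}t_0\). For \(j\ge1\), let \(u_j\) solve
\(Lu_j=\1_{\{\tau_j<t\le2\tau_j\}}Lu\) on \((0,t_0)\times B_{\delta_1}\), with
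zero lateral and terminal data. By \eqref{eq:ineq}, \eqref{eq:expsmall}, and
the maximum principle, \(\sup|u_j|\le Ce^{-c/(2\tau_j)}\). Set
\(u_0=u-\sum_{j\ge1}u_j\). For every \(j\ge0\), we have \(Lu_j=0\) on
\((0,\tau_j)\times B_{\delta_1}\). Summing \eqref{eq:analytic} gives
\[
 |\partial_x^\beta u(0,x)|
 \le C^k\sum_{j\ge0}(k+1/\tau_j)^ke^{-c/(2\tau_j)}\le(C'k)^k,
 \qquad k=|\beta|+d+2 .
\]
Thus \(u(0,\cdot)\) is analytic on \(B_{\delta_1/2}\). This completes the
proof of Theorem~\ref{thm:uc}. \qed

\begin{thebibliography}{99}\small
\bibitem{FS} W.~H. Fleming and P.~E. Souganidis. On the existence of value
functions of two-player, zero-sum stochastic differential games.
\emph{Indiana Univ. Math. J.} 38:293--314, 1989.
\bibitem{BL} R.~Buckdahn and J.~Li. Stochastic differential games and
viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations.
\emph{SIAM J. Control Optim.} 47:444--475, 2008.
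\bibitem{GYK} M.~Gim, H.~J. Yang, and Y.~Kim. Certified approximation of
probabilistic reachable sets via parabolic Hamilton--Jacobi--Isaacs equations.
arXiv:2611.40565, 2026.
\bibitem{GGKTZ} D.~A. Gomes, X.~Guo, Y.~Kim, H.~V. Tran, and Y.~P. Zhang.
Newton's method and policy iterations for viscous Hamilton--Jacobi equations.
arXiv:2611.15678, 2026.
\bibitem{IRZ} K.~Ito, C.~Reisinger, and Y.~Zhang. A neural network-based
policy iteration algorithm with global \(H^2\)-superlinear convergence for
stochastic games on domains. \emph{Found. Comput. Math.} 21:331--374, 2021.
\bibitem{HSSW} T.~Hall, I.~Smears, E.~S\"uli, and H.~Wells. The effect of
quadrature on the convergence of policy iteration for
Hamilton--Jacobi--Bellman equations. arXiv:2606.24806, 2026.
\bibitem{DH} K.~Deckelnick and M.~Hinze. A note on the approximation of
elliptic control problems with bang-bang controls.
\emph{Comput. Optim. Appl.} 51:931--939, 2012.
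\bibitem{Brunovsky} P.~Brunovsk\'y. Every normal linear system has a regular
time-optimal synthesis. \emph{Math. Slovaca} 28:81--100, 1978.
\bibitem{Kupka} I.~A.~K. Kupka. The ubiquity of Fuller's phenomenon. In
\emph{Nonlinear Controllability and Optimal Control}, pages 313--350. Dekker,
1990.
\bibitem{Benes} V.~E. Bene\v{s}. Full ``bang'' to reduce predicted miss is
optimal. \emph{SIAM J. Control Optim.} 14:62--84, 1976.
\bibitem{Miao} L.~Miao. Optimal control of scalar diffusions with finite
action sets. arXiv:2610.37344, 2026.
\bibitem{CGLR} R.~Chenevat, D.~Goreac, Q.~Li, and A.~Rapaport. About the
bang-bang principle for controlled affine dynamics with Brownian noise.
\emph{J. Convex Anal.} 33:801--816, 2026.
\bibitem{Poon} C.-C. Poon. Unique continuation for parabolic equations.
\emph{Comm. Partial Differential Equations} 21:521--539, 1996.
\bibitem{EF} L.~Escauriaza and F.~J. Fern\'andez. Unique continuation for
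parabolic operators. \emph{Ark. Mat.} 41:35--60, 2003.
\bibitem{AV} G.~Alessandrini and S.~Vessella. Remark on the strong unique
continuation property for parabolic operators.
\emph{Proc. Amer. Math. Soc.} 132:499--501, 2004.
\bibitem{KT} H.~Koch and D.~Tataru. Carleman estimates and unique continuation
for second order parabolic equations with nonsmooth coefficients.
\emph{Comm. Partial Differential Equations} 34:305--366, 2009.
\bibitem{Han} Q.~Han. On the Schauder estimates of solutions to parabolic
equations. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 27:1--26, 1998.
\bibitem{HanLin} Q.~Han and F.-H. Lin. Nodal sets of solutions of parabolic
equations II. \emph{Comm. Pure Appl. Math.} 47:1219--1238, 1994.
\bibitem{DL} M.~Duprez and P.~Lissy. Bilinear local controllability to the
trajectories of the Fokker--Planck equation with a localized control.
arXiv:1909.02831.
\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}.
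Springer, 1980.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial
Differential Equations of Second Order}. Springer, second edition, 1983.
\bibitem{CKS} M.~G. Crandall, M.~Kocan, and A.~\'Swi\k{e}ch. \(L^p\)-theory
for fully nonlinear uniformly parabolic equations.
\emph{Comm. Partial Differential Equations} 25:1997--2053, 2000.
\bibitem{Lieberman} G.~M. Lieberman. \emph{Second Order Parabolic Differential
Equations}. World Scientific, 1996.
\bibitem{MR} J.~C. McConnell and J.~C. Robson. \emph{Noncommutative Noetherian
Rings}. American Mathematical Society, revised edition, 2001.
\bibitem{EMZ} L.~Escauriaza, S.~Montaner, and C.~Zhang. Analyticity of
solutions to parabolic evolutions and applications.
\emph{SIAM J. Math. Anal.} 49:4064--4092, 2017.
\end{thebibliography}
\end{document}
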